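# Exact Query-Reward Tradeoffs in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which the agent sees a reward only when it asks for it. For rewards in $[0,1]$, we give a necessary and sufficient condition for semicontinuous query rates and regret exponents to be attainable, on all instances, by one anytime strategy. The condition sharpens the bounds of Merlis, Efroni and Mannor to exact constants, and it covers tied optimal arms and logarithmic querying. We also disprove their conjecture on ties and prove a corrected version for finite supports. Finally, we determine up to universal constants how many queries are needed to keep the worst-case regret below a given level at a finite horizon. This last result is optimal on each Bernoulli instance with means in $[1/4,3/4]$.

## 1 Introduction

A multi-armed bandit (MAB) agent usually observes the reward of every arm it plays. When observations are expensive, it faces a second decision in each round: whether the reward is worth looking at. Its performance then has two components, the regret and the number of queries.

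**Example 1 (Auditing).** A service routes documents to one of several translation systems, and it can pay a reviewer to grade an output. Grading the best system sacrifices no quality, while grading another one requires sending it a document. If two systems are almost equal, separating them is expensive and has little value. The service must decide how many reviews to buy and how to divide them.

Merlis et al. (2021) gave problem-dependent bounds for this model. Their Theorem 1 lists necessary conditions on the queries of a consistent strategy, and their Theorem 2 bounds the regret and queries of the BuFALU algorithm. They ask whether a factor of four in the regret can be avoided and what is possible with logarithmic budgets. They also conjecture that their conditions for super-logarithmic querying are necessary. We strengthen both theorems and address these three questions (Table 1).

*Lower bounds.* In Section 4 we identify a set that the normalized query counts of any strategy must approach, given its regret exponents. We also prove finite-time bounds that need neither consistency nor the better-than-uniform assumption of Merlis et al.

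*Upper bounds.* In Section 5 we show that this set is exactly the attainable one (Theorem 3). A second algorithm matches the finite-time bounds up to universal constants (Theorem 4). The two can be combined into a single strategy (Corollary 3).

**Table 1: Summary of results.** The first two rows concern means in $(0,1)$. The lower bounds in the last two rows concern Bernoulli arms.

| Scenario | Merlis et al. (2021) | This paper |
|---|---|---|
| Unique optimal arm | Necessary inequalities; regret $24\sum_a \ln T/\Delta_a$ | Exact attainable query rates |
| Multiple optimal arms | Some optimal arm needs $\omega(\ln T)$ queries; regret $6\sum_a\ln T/\Delta_a$ | Every optimal arm needs them; optimal regret constant under any $\omega(\ln T)$ budget |
| $O(\ln T)$ queries on all instances | Left open | Exact attainable regret exponents |
| Queries for worst-case regret of order $\epsilon T$ | $O\Big(\sum_{a\ge2}\frac{\ln T}{\max\{\Delta_a,\epsilon\}^2}\Big)$ | $\Theta\Big(\sum_{a\ge2}\frac{\ln(e+\Delta_a^2/\epsilon^2)}{\max\{\Delta_a,\epsilon\}^2}\Big)$ |
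| Regret caused by a budget $B$, all gaps $\Delta$ | Between orders $\Delta B^{-1}(c/\Delta^2)$ and $K\Delta B^{-1}(CK\ln T/\Delta^2)$ | $\Theta(\Delta)\sum_{t\le T}e^{-\Theta(\Delta^2B(t)/K)}$ |

**Related Work.** Efroni et al. (2021) introduced time-varying query budgets. They obtained worst-case regret $O(\sqrt{KT}+\sum_t\sqrt{K/B(t)})$ with a strategy that spends its whole budget. Tucker et al. (2023) study worst-case regret with a price per observation.

The closest sharp result is that of Qin and Russo (2024). They find the Pareto frontier between the length and the regret of an experiment, for a known horizon, a one-parameter exponential family and a unique best arm. See also Chan and Lai (2006), Kanarios et al. (2024) and Yang et al. (2024). For consistent strategies and a unique best arm, our condition reduces to the pairwise constraints familiar from these works and from best-arm identification (Garivier and Kaufmann, 2016; Jourdan et al., 2022). Theorem 3 adds general regret exponents and ties, for anytime strategies with hard per-arm caps and all distributions on $[0,1]$.

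The general condition resembles the fixed-budget lower bound of Komiyama et al. (2022). We can attain it because a logarithmic quota may be exceeded on rare events. In finite time, Harding and Kandasamy (2025) balance simple regret against sampling cost up to polylogarithmic factors. Our bound has no such factors, nor the entropy and iterated-logarithm terms of exact identification (Chen et al., 2017).

## 2 Setting

Let $\mathcal P$ be the set of distributions on $[0,1]$, with the weak topology. An instance is $\nu\in\mathcal D^K$, where $K\ge2$ and $\mathcal D\subseteq\mathcal P$. Unless stated otherwise, $\mathcal D=\mathcal P$. The mean vector is $\mu$, its largest entry is $\mu^*$, and $\Delta_a=\mu^*-\mu_a$. An instance is *interior* if all its means lie in $(0,1)$. When discussing one fixed instance, we index the arms so that $0=\Delta_1\le\dots\le\Delta_K$. The agent does not know this order.

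In round $t$ the agent plays $a_t$ and chooses $q_t\in\{0,1\}$. It observes an independent draw from $\nu_{a_t}$ only if $q_t=1$. Let $n_T(a)$ and $n^q_T(a)$ count the plays and queries of arm $a$ up to round $T$, and put
$$B^q(T)=\sum_a n^q_T(a),\qquad \mathrm{Reg}(T)=\sum_a\Delta_a\,\mathbb E[n_T(a)].$$
A *budget* is a nondecreasing sequence $B(t)\ge0$, fixed in advance and revealed online. A strategy *obeys* it if $B^q(t)\le B(t)$ always. We write $\bar B(t)=\min\{t,B(t)\}$.

KL denotes the Kullback-Leibler divergence, kl its Bernoulli version, and
$$\mathcal K(\nu_a,x)=\inf\{\mathrm{KL}(\nu_a,\lambda):\lambda\in\mathcal P\text{ has mean }x\}.$$
We use $\infty\cdot0=0$ and $1/0=\infty$. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 3 Limits of Existing Approaches

**Separating confidence intervals.** BuFALU certifies an arm by making its confidence interval disjoint from the others, and it keeps the two competing widths balanced. Disjointness demands more evidence than a joint test does. Balancing prevents the algorithm from moving queries to the optimal arm, where they cause no regret. BuFALU also uses one confidence level at all scales, although confusing two nearly equal arms is cheap. This costs a factor $\ln T$ on near-ties.

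**Experiments that stop once.** The sharp procedures mentioned above are tuned to a horizon or an error level, after which they commit. A consistent anytime strategy must keep reopening its decision, and restarting loses the exact constant. It must also act sensibly under ties, where no amount of data separates the best arms.

## 4 Lower Bounds

The proofs for this section are in Appendix A.

### 4.1 Asymptotic Lower Bounds

A strategy that makes $O(\ln T)$ queries on every instance cannot be consistent on $\mathcal P$. We therefore allow a regret exponent that depends on the instance.

**Definition 1.** Let $\rho:[0,1]^K\to[0,1]$. A strategy is *$\rho$-consistent* if $\mathrm{Reg}_\nu(T)=O(T^{\rho(\mu)+\eta})$ for all $\nu\in\mathcal D^K$ and $\eta>0$. It is *consistent* if this holds with $\rho\equiv0$.

**Definition 2.** A vector $v\in[0,\infty]^K$ *certifies* arm $i$ at $\nu$ if
$$\sum_a v_a\,\mathrm{KL}(\nu_a,\nu'_a)\ \ge\ 1-\rho(\mu')\tag{1}$$
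for every $\nu'\in\mathcal D^K$ in which $i$ is suboptimal and for which all these divergences are finite. Let $\mathcal V_\rho(\nu)$ be the set of vectors that certify some arm.

The left side of (1) is continuous and nondecreasing on the compact space $[0,\infty]^K$. Hence $\mathcal V_\rho(\nu)$ is closed and upward closed. It contains $(\infty,\dots,\infty)$.

**Theorem 1.** *Let $\mathcal D$ and $\rho$ be arbitrary, and let the strategy be $\rho$-consistent. For every instance $\nu$ and every open $U\supseteq\mathcal V_\rho(\nu)$, we have $\Pr_\nu(n^q_T/\ln T\in U)\to1$. Consequently, for all $w\in[0,\infty)^K$,*
$$\liminf_{T\to\infty}\frac{\sum_a w_a\mathbb E_\nu[n^q_T(a)]}{\ln T}\ \ge\ \min_{v\in\mathcal V_\rho(\nu)}\sum_a w_av_a.\tag{2}$$

For consistent strategies the set is explicit. Let $v^{\rm LR}_a(\nu)=1/\mathcal K(\nu_a,\mu^*)$ be the classical rate of Lai and Robbins (1985) and Burnetas and Katehakis (1996). It is infinite on optimal arms.

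**Proposition 1.** *Let $\nu$ be interior. If it has multiple optimal arms, then $\mathcal V_0(\nu)=\{v:v\ge v^{\rm LR}(\nu)\}$. Otherwise, $v\in\mathcal V_0(\nu)$ if and only if*
$$v_1\mathcal K(\nu_1,x)+v_a\mathcal K(\nu_a,x)\ge1\qquad\text{for all }a\ge2,\ x\in[\mu_a,\mu^*].\tag{3}$$

In particular, under ties *every* optimal arm needs $\omega(\ln T)$ queries.

For a general class, let $\mathcal K^+_a$ be the infimum of $\mathrm{KL}(\nu_a,\lambda)$ over $\lambda\in\mathcal D$ with mean above $\mu^*$. Define $\mathcal K^-_a$ likewise with mean below $\mu^*$. Merlis et al. show that ties force super-logarithmic querying if $\mathcal K^-_a=0$ for all optimal arms, or if $\mathcal K^+_a=0$ for two of them. In their Appendix A.2 they conjecture that logarithmic querying is possible otherwise.

**Proposition 2.** *Let the distributions in $\mathcal D$ be supported on a common finite set, and let $\nu$ have multiple optimal arms. Some consistent strategy has $\mathbb E_\nu[B^q(T)]=O(\ln T)$ if and only if there is an optimal arm $i$ such that $\mathcal K^-_i>0$ and $\mathcal K^+_a>0$ for every other optimal arm $a$. Necessity holds for every class $\mathcal D$.*

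The conjecture is therefore false. Let $\mathcal D$ consist of the Bernoulli distributions and the point mass $\delta_{1/2}$, and take $\nu=(\mathrm{Ber}(1/2),\delta_{1/2})$. Then $\mathcal K^\pm_1=0$ and $\mathcal K^\pm_2=\infty$. Neither condition of Merlis et al. holds, yet no arm satisfies the criterion above.

### 4.2 Lower Bounds for Scarce Querying

The finite-time bounds are expressed through
$$\Phi(\Delta;m,h)=\min\Big\{m,\ \frac{\ln(e+h\Delta^2)}{\Delta^2}\Big\},\qquad \Phi(0;m,h)=m.$$

**Theorem 2.** *Fix any strategy and horizon $T$. Let $\delta(x)$ be the supremum, over Bernoulli instances, of the expected fraction of the first $T$ rounds in which an arm with gap at least $x$ is played. Let $\nu$ be a Bernoulli instance with means in $[1/4,3/4]$, and put $\bar\Delta_a=\max\{\Delta_a,\Delta_2\}$. Then for every arm $a$,*
$$\mathbb E_\nu[n^q_T(a)]\ \ge\ \sup_{0<x\le1/8}\frac{\ln\big(1/(4\delta(x))\big)}{20(\bar\Delta_a+x)^2}.$$
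*In particular, if $\epsilon\le1/128$ and $\mathrm{Reg}(T)\le\epsilon T$ on all Bernoulli instances, then $\mathbb E_\nu[n^q_T(a)]\ge c\,\Phi(\bar\Delta_a;\epsilon^{-2},\epsilon^{-2})$.*

**Proposition 3.** *Suppose that $\mathbb E[B^q(t)]\le B(t)$ for all $t\le T$ when every arm is $\mathrm{Ber}(1/2)$. For each $\Delta\in(0,1/4]$ there is a Bernoulli instance with $\Delta_2=\dots=\Delta_K=\Delta$ on which*
$$\mathrm{Reg}(T)\ \ge\ \frac\Delta8\sum_{t=1}^T\exp\big(-12\Delta^2\bar B(t)/K\big).$$

Take $B(t)=K\ln^\alpha t$ with $\alpha>1$. For small $\Delta$ and large $T$, this bound is $\exp(\Omega(\Delta^{-2/(\alpha-1)}))$. The exponent in the lower bound of Merlis et al. is only of order $\Delta^{-2/\alpha}$.

## 5 Upper Bounds

We describe our algorithms as *plans*. In step $t=1,2,\dots$, a plan requests finitely many samples, one after another, and then names an arm $d_t$.

The agent executes a plan as follows. In round $t$, it advances the plan until a new sample is requested or step $t$ is complete. In the first case it plays and queries the requested arm. In the second it plays $d_t$ without a query. The agent may thus lag behind the plan. If $N_T(a)$ counts the requests for arm $a$ in steps $1,\dots,T$, then
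$$n^q_T(a)\le N_T(a),\qquad \mathrm{Reg}(T)\le\sum_a\Delta_a\mathbb E[N_T(a)]+\sum_{t\le T}\mathbb E[\Delta_{d_t}].\tag{4}$$
The proofs for this section are in Appendix B.

### 5.1 Asymptotic Upper Bounds

A *quota* is a map $v:\mathcal P^K\to[0,\infty]^K$. A strategy *meets* it if
$$\mathbb E_\nu\big[(n^q_T(a)-v_a(\nu)\ln T)_+\big]=o(\ln T)\qquad\text{whenever }v_a(\nu)<\infty.$$
A *cap* is a nondecreasing integer sequence with $0\le b(t)\le\ln^2t$ and $b(t)/\ln t\to\infty$. Every budget with $B(t)/\ln t\to\infty$ admits a cap with $Kb(t)\le B(t)$.

The first algorithm evaluates the quota at the empirical instance. This plug-in idea follows Graves and Lai (1997) and Combes et al. (2017).

> **Algorithm 1: Quota Tracking**
>
> **Input:** exponent $\rho$, quota $v$, cap $b$. Let $f(t)=\ln t+(4K+2)\ln(1+\ln t)$.
>
> Maintain the counts $N(a)$ and the empirical distributions $\hat\nu_a$ (arbitrary while $N(a)=0$). In step $t$:
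>
> 1. While some arm has $N(a)<\min\{b(t),\sqrt{\ln t}\}$, sample it.
> 2. While some arm has $N(a)<\min\{b(t),v_a(\hat\nu)f(t)\}$, sample it.
> 3. Name the first arm that $v(\hat\nu)$ certifies at $\hat\nu$.

**Theorem 3.** *Let $\rho$ and the coordinates of $v$ be upper semicontinuous. Some $\rho$-consistent strategy meets $v$ if and only if*
$$v(\nu)\in\mathcal V_\rho(\nu)\qquad\text{for every }\nu\in\mathcal P^K.$$
*In that case Algorithm 1 does so for every cap $b$, and $n^q_t(a)\le b(t)$ always. If $\rho\equiv0$, it also satisfies $\limsup_T\mathrm{Reg}(T)/\ln T\le\sum_a\Delta_av_a(\nu)$.*

To obtain the frontier between regret and queries, fix $\theta\in[0,1]$ and define
$$\mathcal C_\theta(\nu)=\min_{v\in\mathcal V_0(\nu)}\sum_a\big((1-\theta)\Delta_a+\theta\big)v_a.$$

**Corollary 1.** *Let $B(t)/\ln t\to\infty$ and $\theta\in[0,1]$. There is a consistent strategy that obeys $B$ and, on every interior instance, satisfies*
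$$\lim_{T\to\infty}\frac{(1-\theta)\mathrm{Reg}(T)+\theta\,\mathbb E[B^q(T)]}{\ln T}=\mathcal C_\theta(\nu).\tag{5}$$
*On interior instances with multiple optimal arms, it also satisfies $\mathrm{Reg}(T)/\ln T\to\sum_a\Delta_av^{\rm LR}_a(\nu)$. No consistent strategy, even without a budget, has a smaller lower limit in either statement.*

**Example 2 (Removing the factor of four).** Fix $\eta>0$. Set $v_a=(1+\eta)/(2\Delta_a^2)$ on suboptimal arms and $v_a=(1+1/\eta)/(2\Delta_2^2)$ on optimal arms. This quota is upper semicontinuous.

If $\mu'_a>\mu'_1$, then $|\mu'_1-\mu_1|+|\mu'_a-\mu_a|>\Delta_a$. When $a$ is optimal, the left side of (1) is infinite. Otherwise, the Pinsker and Cauchy-Schwarz inequalities bound it below by $2\Delta_a^2/(1/v_1+1/v_a)\ge1$. So $v$ certifies arm 1, and on every instance
$$\mathrm{Reg}(T)\le\frac{1+\eta+o(1)}{2}\sum_{a:\Delta_a>0}\frac{\ln T}{\Delta_a}.$$
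The queries are logarithmic whenever the optimal arm is unique, and only that arm pays the factor $1+1/\eta$.

**Example 3 (Logarithmic querying).** Let $K=2$ and $v\equiv(\beta/2,\beta/2)$. The best exponent that can be guaranteed for gap $\Delta$ is
$$\rho=\Big(1-\frac\beta2\ln\frac1{1-\Delta^2}\Big)_+,$$
and it is attained for all gaps at once. Indeed, let $\mu_1\ge\mu_2$, and let $\nu'$ have means $p<q$. By data processing and monotonicity, the two divergences in (1) sum to at least
$$\min_x\,[\mathrm{kl}(x,p)+\mathrm{kl}(x,q)]=-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)\ge-\ln\big(1-(q-p)^2\big).$$
Thus Theorem 3 applies. Conversely, apply (2) at two fair coins, using the two alternatives with means $(1\pm\Delta)/2$. No strategy with $(\beta+o(1))\ln T$ expected queries has a smaller exponent on both alternatives.

### 5.2 Finite-Time Upper Bounds

The second algorithm eliminates arms by comparing them with an approximately best arm, as in Karnin et al. (2013). Its confidence levels weaken as the sample size grows, as in Audibert and Bubeck (2009) and Auer and Ortner (2010).

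To work at all times, it must readmit eliminated arms without repeating earlier work. For this we use a streaming knockout tournament (cf. Feige et al., 1994; Assadi and Wang, 2020). In this subsection, each observed reward $R$ is replaced by a $\mathrm{Ber}(R)$ draw, which preserves the means.

**A tournament of size $s$.** Arms are inserted one at a time at level 0. An arm that reaches level $i$ receives a *score*, the average of $s2^{\lfloor i/2\rfloor}$ fresh samples. When two arms wait at the same level, the one with the higher score moves up and the other leaves. Ties are decided by a fair coin. The *champion* is a waiting arm with the highest current score.

> **Algorithm 2: Knockout Elimination with Readmission**
>
> **Input:** deterministic nondecreasing sequences $0\le m(t)\le h(t)$, revealed online.
>
> Keep one tournament of size $s_j=2^j$ for each $j\ge0$. Let $Y_j(a)$ be the level-0 score of $a$ in tournament $j$, and let $r_j(t)=16\sqrt{\ln(h(t)/s_j)/s_j}$.
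>
> In step $t$, set $S_0(t)=[K]$. For $j=0,1,\dots$, as long as $s_j\le m(t)$:
>
> 1. Insert into tournament $j$, in a fixed order, the arms of $S_j(t)$ that never entered it.
> 2. If this is the first step that reaches $j$, store the champion $\ell_j$ and its score $Z_j$. These never change.
> 3. Set $S_{j+1}(t)=\{\ell_j\}\cup\{a\in S_j(t):Y_j(a)\ge Z_j-r_j(t)\}$.
>
> Name the current champion of the last tournament reached, or any arm if $m(t)<1$.
>
> The samples of a tournament are requested only once a second arm enters it.

The last rule changes no decision. If only $a$ has entered tournament $j$, then $a$ is the champion and $S_{j+1}(t)=\{a\}$, whatever its score.

**Theorem 4.** *Let $\Phi_T(\Delta)=\Phi(\Delta;m(T),h(T))$ and*
$$p_t(x)=\min\{1,\,C(h(t)x^2)^{-2}\}+2e^{-c\,m(t)x^2}.$$
*For every instance and every $T$, Algorithm 2 satisfies:*

1. *$B^q(T)\le6Km(T)$ always.*
2. *$\mathbb E[B^q(T)]\le C\sum_{a\ge2}\Phi_T(\Delta_a)$.*
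3. *$\mathrm{Reg}(T)\le C\sum_{a\ge2}\Delta_a\Phi_T(\Delta_a)+\sum_{a\ge2}(\Delta_a-\Delta_{a-1})\sum_{t\le T}p_t(\Delta_a)$.*
4. *$\mathrm{Reg}(T)\le CK\sqrt{h(T)}+C\sum_{t\le T}\min\{1,m(t)^{-1/2}\}$.*

The same formulas cover unique and multiple optimal arms. Two choices of the parameters are of particular interest.

**Corollary 2.**

*(a) Let $C\sqrt{K/T}\le\epsilon\le1/128$. With $m=h\equiv C/\epsilon^2$, Algorithm 2 has regret at most $\epsilon T$ on all instances. On each Bernoulli instance with means in $[1/4,3/4]$, its expected number of queries is at most $C$ times that of any strategy with this regret guarantee.*

*(b) With $h(t)=t$ and $m(t)=\min\{t,B(t)/(6K)\}$, Algorithm 2 obeys $B$, and for all $T$,*
$$\mathrm{Reg}(T)\le C\sum_{a\ge2}\Delta_a\Phi_T(\Delta_a)+C\sum_{a\ge2}(\Delta_a-\Delta_{a-1})\sum_{t\le T}e^{-c\Delta_a^2B(t)/K}.\tag{6}$$

The competitor in (a) may be designed for the very instance on which the queries are compared.

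### 5.3 Discussion and Comparisons

When tuned to a budget $B$, BuFALU queries a suboptimal arm $O(\min\{B(T)/K,\ln T/\Delta_a^2\})$ times. Its regret bound has the additional term
$$\sum_a\Delta_a\big|\{t\le T:\Delta_a^2B(t)\le6K\ln t\}\big|.$$
Give Algorithm 2 a large enough constant multiple of $B$. Each exponential in (6) is then at most the indicator of the displayed event plus $t^{-2}$. So we recover the regret and total-query bounds of BuFALU up to constants.

We improve on them in three ways. The factor $\ln T$ becomes $\ln(e+h(T)\Delta_a^2)$. The gaps in the budget term are replaced by their increments, which saves up to a factor $K-1$. Errors start to decay once $B(t)$ exceeds a multiple of $K/\Delta_a^2$, instead of $K\ln t/\Delta_a^2$. For equal gaps, Proposition 3 matches the budget term up to the constants in front and in the exponent.

Finally, exact asymptotic optimality is compatible with the worst-case rate of Efroni et al. (2021).

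**Corollary 3.** *Let $B(t)/\ln t\to\infty$ and $\theta\in(0,1]$. There is one consistent strategy that obeys $B$, satisfies (5) on every interior instance, and has*
$$\mathrm{Reg}(T)\le C\sum_{t\le T}\min\Big\{1,\sqrt{K/\bar B(t)}\Big\}$$
*for all instances and all $T$.*

If $B(t)/t$ is nonincreasing, this bound is $O\big(T\min\{1,\sqrt{K/\bar B(T)}\}\big)$. That is minimax optimal, by Proposition 3 with $\Delta=\frac14\min\{1,\sqrt{K/\bar B(T)}\}$.

## 6 Summary and Future Work

We characterized the attainable pairs of upper semicontinuous query rates and regret exponents. We also found the finite-time query cost of a worst-case regret guarantee, instance by instance.

Some limitations remain. The constants in Theorem 4 are large, and its hard limit applies to the total number of queries rather than to each arm. Our budgets are oblivious and nondecreasing, whereas BuFALU also handles adaptive and non-monotone tolerances. The budget term in (6) is shown to be tight only for equal gaps, and its best form for general gaps is open.

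## Appendix A: Lower Bounds

Both appendices use the following known results.

**The function $\mathcal K$** (Honda and Takemura, 2010, applied to $X$ and to $1-X$). For $\lambda\in\mathcal P$ and $x\in(0,1)$,
$$\mathcal K(\lambda,x)=\max_{w\in[0,1]}\mathbb E_{X\sim\lambda}\ln\Big(w\frac Xx+(1-w)\frac{1-X}{1-x}\Big).\tag{7}$$
This quantity is finite, weakly continuous in $\lambda$, and differentiable in $x$ away from the mean of $\lambda$. It is convex in $x$ because KL is convex, and hence it is jointly continuous. It vanishes at the mean, and Pinsker's inequality gives $\mathcal K(\lambda,x)\ge2(x-\mathbb E_\lambda X)^2$. So it is strictly monotone, with nonzero derivative, on each side of the mean.

**Change of measure** (Garivier et al., 2019; for queried rewards, Efroni et al., 2021). Let $Z\in[0,1]$ be determined by the first $T$ rounds. Then $\sum_a\mathbb E_\nu[n^q_T(a)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z)$. Since $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$,
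$$\mathbb E_\nu Z\ge\tfrac12\quad\Longrightarrow\quad\sum_a\mathbb E_\nu[n^q_T(a)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\tfrac12\ln\frac1{4\,\mathbb E_{\nu'}Z}.\tag{8}$$

**The DKW inequality** (Massart, 1990). Let $\hat\nu_{a,k}$ be the empirical distribution of the first $k$ samples of arm $a$. Its Kolmogorov distance from $\nu_a$ exceeds $\gamma$ with probability at most $2e^{-2k\gamma^2}$. Below, "within $\gamma$" for distributions refers to this distance, arm by arm.

### A.1 Proof of Theorem 1

We apply the likelihood-ratio argument of Lai and Robbins (1985) to each possible answer separately, as Degenne and Koolen (2019) do in pure exploration. Let $I_T$ be a most played arm up to round $T$.

Fix an arm $i$ and a vector $v\notin\mathcal V_\rho(\nu)$. There are a number $z$ and an instance $\nu'$, in which $i$ is suboptimal, such that all $\kappa_a=\mathrm{KL}(\nu_a,\nu'_a)$ are finite and
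$$\sum_av_a\kappa_a<z<1-\rho(\mu').$$
We claim that the event $A_T=\{I_T=i,\ \sum_a\kappa_an^q_T(a)<z\ln T\}$ has $\Pr_\nu(A_T)\to0$.

Choose $\eta>0$ with $(1+2\eta)z<1-\rho(\mu')$. Let $L_a(k)$ be the log-likelihood ratio of $\nu_a$ to $\nu'_a$ on the first $k$ samples of arm $a$. It is zero when $\kappa_a=0$. By the strong law of large numbers,
$$M=\sum_a\sup_{k\ge0}\big(L_a(k)-(1+\eta)\kappa_ak\big)$$
is almost surely finite under $\nu$. On $A_T$, the log-likelihood ratio of the history is $\sum_aL_a(n^q_T(a))\le(1+\eta)z\ln T+M$. Therefore
$$\Pr\nolimits_\nu(A_T)\le\Pr\nolimits_\nu(M>\eta z\ln T)+T^{(1+2\eta)z}\Pr\nolimits_{\nu'}(I_T=i).$$
Markov's inequality gives $\Pr_{\nu'}(I_T=i)\le K\,\mathrm{Reg}_{\nu'}(T)/(\Delta'_iT)\le T^{\rho(\mu')-1+o(1)}$. This proves the claim.

Thus each point of the compact set $[K]\times U^c$ has an open neighborhood that contains $(I_T,n^q_T/\ln T)$ with vanishing probability. A finite subcover proves the first statement. For (2), take $U=\{v:\sum_aw_av_a>y\}$ for any $y$ below the minimum. ∎

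### A.2 Proof of Proposition 1

Taking $\nu'=\nu$ in (1) shows that only an optimal arm can be certified.

*Multiple optimal arms.* Suppose $v$ certifies $i$. Change only an arm $a\ne i$, to a mean $x\downarrow\mu^*$. This gives $v_a\ge v^{\rm LR}_a$. Changing only arm $i$, to a mean $x\uparrow\mu^*$, gives $v_i=\infty$.

Conversely, let $v\ge v^{\rm LR}$ and let arm 1 be suboptimal in $\nu'$. If the left side of (1) is finite, all optimal arms are unchanged. Then some suboptimal arm $a$ has $\mu'_a>\mu^*$, and its term is at least 1.

*Unique optimal arm.* Suppose $v$ certifies arm 1 and the left side of (3) is finite. If $x>\mu_a$, give arm 1 mean $x$ (leaving it unchanged if $x=\mu^*$), and give arm $a$ a mean decreasing to $x$. If $x=\mu_a$, change only arm 1, to a mean increasing to $x$. In both cases (1) and the continuity of $\mathcal K$ give (3).

Conversely, assume (3) and let $\mu'_a>\mu'_1$. Let $x$ be the projection of $\mu'_a$ onto $[\mu_a,\mu^*]$. By monotonicity, $\mathcal K(\nu_a,x)\le\mathrm{KL}(\nu_a,\nu'_a)$ and $\mathcal K(\nu_1,x)\le\mathrm{KL}(\nu_1,\nu'_1)$. Hence (1) holds. ∎

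### A.3 Proof of Proposition 2

*Necessity.* By (2), some finite vector $v$ certifies an arm $i$, which must be optimal. Lowering its mean makes it suboptimal, so $\mathcal K^-_i\ge1/v_i>0$. Raising the mean of another optimal arm $a$ has the same effect, so $\mathcal K^+_a\ge1/v_a>0$.

*Sufficiency.* On a finite support, $\mathrm{KL}(\nu_a,\lambda)\to0$ as $\lambda\to\nu_a$. So there is $\gamma>0$ such that every $\nu'\in\mathcal D^K$ within $2\gamma$ of $\nu$ has $\mu'_i\ge\mu^*\ge\mu'_a$ for all $a\ne i$.

In step $t$, bring each arm to $\lceil2\gamma^{-2}\ln(t+1)\rceil$ samples. If the empirical instance is within $\gamma$ of $\nu$, name $i$. Otherwise, advance Algorithm 2 through its step $t$, with $m(t)=h(t)=t$ and separate samples, and name its arm.

Under $\nu$, the test fails with probability at most $2K(t+1)^{-4}$. By the proof of Theorem 4, Algorithm 2 therefore adds at most $\sum_t6Kt\cdot2K(t+1)^{-4}=O(1)$ expected requests. On any instance where $i$ is suboptimal, the test passes with probability at most $2K(t+1)^{-4}$. The tests and Algorithm 2 each contribute $O(\ln T)$ to (4), so the strategy is consistent. ∎

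### A.4 Proofs of Theorem 2 and Proposition 3

*Theorem 2.* Let $y=\max_{a'\ne a}\mu_{a'}$, so that $|y-\mu_a|=\bar\Delta_a$. Define $\nu^\pm$ by changing the mean of arm $a$ to $y\pm x\in[1/8,7/8]$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, both changes have divergence at most $10(\bar\Delta_a+x)^2$.

For $Z=n_T(a)/T$ we have $\mathbb E_{\nu^-}Z\le\delta(x)$ and $\mathbb E_{\nu^+}[1-Z]\le\delta(x)$. Under $\nu$, one of $Z$ and $1-Z$ has mean at least $1/2$. Applying (8) to it proves the first bound.

For the second bound, Markov's inequality gives $\delta(x)\le\epsilon/x$. Take $x=\max\{\bar\Delta_a/4,16\epsilon\}\le1/8$ to get
$$\mathbb E_\nu[n^q_T(a)]\ge\frac{\ln(x/(4\epsilon))}{500x^2}.$$
If $\bar\Delta_a\le64\epsilon$, this is at least $c/\epsilon^2$. Otherwise it is at least $c\ln(e+\bar\Delta_a^2/\epsilon^2)/\bar\Delta_a^2$, because $\ln(u/16)\ge\frac19\ln(e+u^2)$ for $u\ge64$. ∎

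*Proposition 3.* Let $\Pr_0$ refer to the instance of fair coins, and let $\Pr_a$ refer to the instance where arm $a$ is raised to $1/2+\Delta$. We have $\mathrm{kl}(1/2,1/2+\Delta)\le3\Delta^2$.

In round $t$, at least $K-1\ge K/2$ arms satisfy $\Pr_0(a_t\ne a)\ge1/2$. For each of them, (8) gives
$$\Pr\nolimits_a(a_t\ne a)\ge\tfrac14\exp\big(-6\Delta^2\mathbb E_0[n^q_t(a)]\big).$$
These expected counts sum to at most $\bar B(t)$. By Jensen's inequality, $\frac1K\sum_a\Pr_a(a_t\ne a)\ge\frac18e^{-12\Delta^2\bar B(t)/K}$. Summing over $t$ and multiplying by $\Delta$ bounds the average regret of the $K$ instances from below. ∎

## Appendix B: Upper Bounds

### B.1 Proof of Theorem 3

The next lemma is a form of the universal portfolio bound of Cover (1991); see also Agrawal et al. (2021).

**Lemma 1.** *For every integer $b\ge0$ and every real $z$, with terms having $k_a=0$ read as zero,*
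$$\Pr\Big(\exists k\in\{0,\dots,b\}^K:\ \sum_ak_a\mathcal K(\hat\nu_{a,k_a},\mu_a)\ge z\Big)\le(b+1)^{2K}e^{-z}.$$

*Proof.* We show that $\mathbb E\exp(k\mathcal K(\hat\nu_{a,k},\mu_a))\le k+1$. This is trivial if $\mu_a\in\{0,1\}$. Otherwise, expand
$$\prod_{l=1}^k\Big(w\frac{X_l}{\mu_a}+(1-w)\frac{1-X_l}{1-\mu_a}\Big)=\sum_{l=0}^kA_l\,w^l(1-w)^{k-l},$$
where $A_l\ge0$ and $\mathbb EA_l=\binom kl$. Since $w^l(1-w)^{k-l}\le1/\binom kl$, the maximum over $w$ has expectation at most $k+1$. By (7), this is the claim. Independence of the arms, Markov's inequality and a union bound finish the proof. ∎

**Necessity.** Suppose $v(\nu)\notin\mathcal V_\rho(\nu)$. This set is closed and upward closed, so for some $\eta>0$ it is disjoint from the closed box $\{u:u\le v(\nu)+\eta\mathbf 1\}$. If a strategy meets $v$, then $n^q_T/\ln T$ lies in the box with probability tending to 1. By Theorem 1, the strategy is not $\rho$-consistent.

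For sufficiency, assume $v(\nu)\in\mathcal V_\rho(\nu)$ for all $\nu$. Line 3 is then well defined. It is also universally measurable, since the instances at which a given arm is not certified form the projection of a Borel set. The bound $N_t(a)\le b(t)$ holds by construction.

**The quota is met.** Fix $\nu$, an arm $a$ with $v_a(\nu)<\infty$, and $\eta>0$. By upper semicontinuity, there is $\gamma>0$ such that $v_a\le v_a(\nu)+\eta$ on all instances within $\gamma$ of $\nu$.

Put $T_0=\exp((\ln T)^{1/4})$ and $k_0=(\ln T)^{1/8}$. Let $E$ be the event that $\hat\nu_{a',k}$ is within $\gamma$ of $\nu_{a'}$ for all arms $a'$ and all $k\ge k_0$. The DKW inequality gives $\Pr(E^c)=O(e^{-2\gamma^2k_0})=o(\ln^{-2}T)$.

Steps $t\le T_0$ request at most $\ln^2T_0=\sqrt{\ln T}$ samples of arm $a$ in total. For large $T$ and $t>T_0$, line 1 brings every count to at least $k_0$ before line 2 starts. Hence on $E$,
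$$N_T(a)\le\max\big\{\sqrt{\ln T},\,(v_a(\nu)+\eta)f(T)\big\}+1.$$
Outside $E$ we have $N_T(a)\le\ln^2T$. Since $f(T)\sim\ln T$ and $\eta$ is arbitrary, $\mathbb E[(N_T(a)-v_a(\nu)\ln T)_+]=o(\ln T)$.

**The named arm is rarely suboptimal.** Assume that some arm is suboptimal, and let $\gamma>0$ be less than half the smallest positive gap. Put $\rho_\gamma=\sup\{\rho(\mu'):\|\mu'-\mu\|_\infty\le\gamma\}$.

Call an arm *capped* in step $t$ if $N_t(a)=b(t)$. By Hoeffding's inequality, the empirical means of all capped arms differ from the true means by at most $\gamma$, except with probability $2Ke^{-2\gamma^2b(t)}$. Suppose that this holds and that $d_t$ is suboptimal.

Define $\nu'$ as follows. On capped arms, let $\nu'_a=\hat\nu_a$. On the other arms, let $\nu'_a$ be any distribution with mean $\mu_a$ and $\mathrm{KL}(\hat\nu_a,\nu'_a)<\infty$. One exists almost surely: uncapped arms have been sampled, and $\hat\nu_a=\nu_a$ when $\mu_a\in\{0,1\}$.

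Then $\|\mu'-\mu\|_\infty\le\gamma$, so $d_t$ is suboptimal in $\nu'$. Since $v(\hat\nu)$ certifies $d_t$, inequality (1) holds at $\hat\nu$. Capped arms contribute zero to it, and uncapped arms satisfy $N_t(a)\ge v_a(\hat\nu)f(t)$. Taking the infimum over the choices of $\nu'$ gives
$$\sum_aN_t(a)\,\mathcal K(\hat\nu_a,\mu_a)\ge(1-\rho_\gamma)f(t).$$
By Lemma 1 and $b(t)+1\le(1+\ln t)^2$,
$$\Pr(\Delta_{d_t}>0)\le2Ke^{-2\gamma^2b(t)}+(1+\ln t)^{4K}e^{-(1-\rho_\gamma)f(t)}.$$
The first term is summable, and the second sums to at most $T^{\rho_\gamma+o(1)}$. The requests add at most $K\ln^2T$ to the regret. By upper semicontinuity, $\rho_\gamma\to\rho(\mu)$ as $\gamma\to0$. So the strategy is $\rho$-consistent.

If $\rho\equiv0$, the second term equals $1/(t(1+\ln t)^2)$ and is also summable. The regret bound then follows from (4). ∎

When no arm is capped, the argument does not use Hoeffding's inequality. For $\rho\equiv0$ we therefore have, on every instance,
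$$\sum_{t\ge1}\Pr(\Delta_{d_t}>0\text{ and no arm is capped in step }t)\le\sum_{t\ge1}\frac1{t(1+\ln t)^2}\le2.\tag{9}$$

### B.2 Proof of Corollary 1

The lower bounds follow from (2) and Proposition 1. For the upper bounds, we construct an upper semicontinuous quota and apply Theorem 3.

Set $v\equiv\infty$ on non-interior instances, which form a closed set. If $\theta=0$, set $v=v^{\rm LR}$ elsewhere. This is continuous, and it is feasible and optimal by Proposition 1.

Now let $\theta>0$. On interior instances with ties, set $v=v^{\rm LR}$. On the remaining instances, let $v(\nu)$ attain $\mathcal C_\theta(\nu)$. A finite minimizer exists by Example 2, since all weights are at least $\theta$.

**The minimizer is unique.** Let $\phi_a(v,x)$ be the left side of (3). Every minimizer has $\min_x\phi_a(v,x)=1$ for each $a\ge2$, since otherwise $v_a>0$ could be reduced.

Let $v,v'$ be minimizers. Their midpoint is a minimizer too, so for each $a$ there is $x_a$ with $\phi_a(v,x_a)=\phi_a(v',x_a)=1$. This point minimizes both functions. There are three cases.

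- If $x_a=\mu_a$ for some $a$, the two equalities give $v_1=v'_1$.
- If $x_a\in(\mu_a,\mu^*)$ for some $a$, both derivatives in $x$ vanish there. So $(v_1,v_a)$ and $(v'_1,v'_a)$ are proportional, and hence equal.
- If $x_a=\mu^*$ for all $a$, then $v_a=v'_a$ for all $a\ge2$. Equality of the costs gives $v_1=v'_1$.

In each case $v_1=v'_1$. The coordinatewise minimum of $v$ and $v'$ then satisfies (3), which forces $v=v'$.

**Continuity at a unique optimal arm.** The function $g(\nu,v)=\min_{a\ge2}\min_x\phi_a(v,x)$ is jointly continuous, and it is homogeneous in $v$. Let $\nu^k\to\nu$. The vector $v(\nu)/g(\nu^k,v(\nu))$ is feasible at $\nu^k$, so $\limsup_k\mathcal C_\theta(\nu^k)\le\mathcal C_\theta(\nu)$. Thus $v(\nu^k)$ is bounded, and each of its limit points is feasible and optimal at $\nu$. Uniqueness gives $v(\nu^k)\to v(\nu)$.

**Upper semicontinuity at ties.** Let $\nu^k\to\nu$, where $\nu$ is interior with ties. Only a suboptimal coordinate $a$ needs checking. Along instances with ties, continuity of $\mathcal K$ suffices. So we may assume that arm 1 is the unique optimal arm of every $\nu^k$.

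Some other arm $a'$ is optimal in $\nu$, and (3) gives $v_1(\nu^k)\ge1/\mathcal K(\nu^k_1,\mu^k_{a'})\to\infty$. Fix $\gamma\in(0,\Delta_a)$. By Pinsker's inequality, for large $k$ the first term of (3) is at least 1 whenever $x\le\mu^k_1-\gamma$. Minimality then gives $v_a(\nu^k)\le1/\mathcal K(\nu^k_a,\mu^k_1-\gamma)$. Let $k\to\infty$ and then $\gamma\to0$. ∎

### B.3 Proof of Theorem 4

We use the Orlicz norm $\|X\|_\psi=\inf\{u>0:\mathbb Ee^{X^2/u^2}\le2\}$. If $\|X\|_\psi\le u$, Markov's inequality and integration give, for $y,r\ge0$,
$$\Pr(|X|\ge y)\le2e^{-y^2/u^2},\qquad\big\|(|X|-r)_+\big\|_4\le\sqrt2\,u\,e^{-r^2/(4u^2)}.\tag{10}$$
The error $\xi$ of an average of $n$ samples satisfies $\|\xi\|_\psi\le n^{-1/2}$. Indeed, for an independent standard Gaussian $g$, Hoeffding's lemma gives $\mathbb Ee^{n\xi^2}=\mathbb Ee^{\sqrt{2n}g\xi}\le\mathbb Ee^{g^2/4}=\sqrt2$.

**Lemma 2.** *Insert a fixed nonempty set $S$, in a fixed order, into a tournament of size $s$. Let $\ell$ be the champion, $Z$ its score, and $\mu_S=\max_{a\in S}\mu_a$.*

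*(a) At most $3s|S|$ samples are used, and the expected sum of their gaps is at most $3s\sum_{a\in S}\Delta_a$.*

*(b) $\|Z-\mu_\ell\|_\psi\le7/\sqrt s$.*

*(c) $V=\max\{\mu_S-\mu_\ell,\ \mu_S-Z\}$ satisfies $\|V\|_\psi\le21/\sqrt s$.*

*Proof.* The bracket is deterministic. Level $i$ has $\lfloor|S|/2^i\rfloor$ slots, of which at most one is still waiting. The occupant of a slot is determined by lower levels.

The bound on the number of samples follows from $\sum_i2^{\lfloor i/2\rfloor-i}=3$. In each match, the arm with the larger mean wins with probability at least $1/2$, by a monotone coupling of Bernoulli samples. So the expected sum of the gaps of the occupants at least halves from each level to the next. This proves (a).

The score error of a level-$i$ slot has norm at most $(s2^{\lfloor i/2\rfloor})^{-1/2}$. These norms sum over $i$ to less than $7/\sqrt s$. Let $V_0$ be the sum of the absolute errors of the waiting slots. Then $|Z-\mu_\ell|\le V_0$, which proves (b).

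Follow the bracket from the entry slot of a best arm of $S$ up to a waiting slot. This path is deterministic. At each match on it, the mean of the occupant drops by at most the sum of the two absolute errors. Let $V_1$ be the sum of all these errors, so that $\|V_1\|_\psi\le14/\sqrt s$. Some waiting arm has mean at least $\mu_S-V_1$. Comparing its score with the champion's gives $V\le V_0+V_1$, which proves (c). ∎

Let $\tau_j$ be the first step with $m(t)\ge s_j$. By induction on $j$, the set $S_j(t)$ is nondecreasing in $t\ge\tau_j$, and $S_{j+1}(t)\subseteq S_j(t)$. The sets $S_j(\cdot)$ and their insertion order depend only on tournaments $0,\dots,j-1$. So Lemma 2 applies conditionally to tournament $j$ at every fixed step.

**Step 1: A good arm survives.** Let $G_j(t)=\mu^*-\mu_{S_j(t)}$, and let $a$ be a best arm of $S_j(t)$. If $a\in S_{j+1}(t)$, then $G_{j+1}(t)=G_j(t)$. Otherwise $Y_j(a)<Z_j-r_j(t)$, while $\ell_j\in S_{j+1}(t)$. In both cases,
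$$0\le G_{j+1}(t)-G_j(t)\le\big(|Y_j(a)-\mu_a|+|Z_j-\mu_{\ell_j}|-r_j(t)\big)_+.$$
The sum of the two errors has $\psi$-norm at most $8/\sqrt{s_j}$. By (10) and the choice of $r_j(t)$, the increment has $L^4$ norm at most $8\sqrt{2s_j}/h(t)$. Summing the geometric series and using $s_j\le h(t)$ gives
$$\|G_j(t)\|_4\le28/\sqrt{h(t)}\qquad\text{for }t\ge\tau_j.\tag{11}$$

**Step 2: The named arm.** Suppose $m(t)\ge1$, and let $J$ be the last tournament reached, so that $s_J>m(t)/2$. By Lemma 2(c), $\Delta_{d_t}\le G_J(t)+V$ with $\|V\|_\psi\le21/\sqrt{s_J}$. Apply (11) and Markov's inequality to the first term, and (10) to the second. This gives
$$\Pr(\Delta_{d_t}\ge x)\le p_t(x),\qquad\mathbb E[\Delta_{d_t}]\le C\min\{1,m(t)^{-1/2}\}\tag{12}$$
for $x\in(0,1]$. For $c\le\ln2$, both bounds are trivial when $m(t)<1$.

**Step 3: Bad arms stay out.** Define
$$\Lambda_a=\sum_{j:\,s_j\le m(T)}s_j\mathbf 1\{a\in S_j(T)\}.$$
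We show that $\mathbb E\Lambda_a\le C\Phi_T(\Delta_a)$. Always $\Lambda_a\le2m(T)$, so assume $\Delta_a>0$ and put
$$u=120^2\,\ln(e+h(T)\Delta_a^2)/\Delta_a^2.$$
Consider $j$ with $u\le s_j\le m(T)$. Then $s_j\ge\Delta_a^{-2}$, and hence $r_j(T)\le\Delta_a/2$. Let $V$ be the variable of Lemma 2(c) for tournament $j$ at step $\tau_j$, and set
$$W=G_j(\tau_j)+V+|Y_j(a)-\mu_a|\,\mathbf 1\{a\in S_j(T)\}.$$
Since $h(\tau_j)\ge s_j$, (10) and (11) give $\|W\|_4\le(28+22\sqrt2)/\sqrt{s_j}\le60/\sqrt{s_j}$.

Both $\mu_{\ell_j}$ and $Z_j$ are at least $\mu^*-G_j(\tau_j)-V$. If $a\in S_{j+1}(T)$, then $a=\ell_j$ or $Y_j(a)\ge Z_j-\Delta_a/2$. Either event forces $W\ge\Delta_a/2$. By Markov's inequality,
$$\Pr(a\in S_{j+1}(T))\le(u/s_j)^2.$$
Let $j_0$ be the first index with $s_{j_0}\ge u$, so that $s_{j_0}<2u$. Then
$$\mathbb E\Lambda_a\le2s_{j_0}+\sum_{j\ge j_0}2s_j(u/s_j)^2\le8u.$$

**Step 4: Conclusion.** Tournament $j$ uses at most $3Ks_j$ samples, which gives part 1.

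It requests samples only if $|S_j(T)|\ge2$, and then $|S_j(T)|\le2|S_j(T)\setminus\{1\}|$. Hence $\sum_aN_T(a)\le6\sum_{a\ge2}\Lambda_a$, and Step 3 gives part 2.

By Lemma 2(a), $\sum_a\Delta_a\mathbb E[N_T(a)]\le3\sum_a\Delta_a\mathbb E\Lambda_a$. Moreover,
$$\mathbb E[\Delta_{d_t}]=\sum_{a\ge2}(\Delta_a-\Delta_{a-1})\Pr(\Delta_{d_t}\ge\Delta_a).$$
Together with (4) and (12), this gives part 3.

Finally, $\min\{y,\ln(e+y^2)/y\}\le2$ for all $y>0$. Since $m\le h$, it follows that $\Delta\Phi_T(\Delta)\le2\sqrt{h(T)}$. The second bound in (12) now gives part 4. ∎

### B.4 Proofs of Corollaries 2 and 3

*Corollary 2(a).* Let $C_0\ge1$ be the constant in part 4 of Theorem 4, and take $m=h\equiv(2C_0/\epsilon)^2$. The regret is at most $2C_0^2K/\epsilon+\epsilon T/2$. This is at most $\epsilon T$ when $\epsilon\ge2C_0\sqrt{K/T}$. Also $\Phi_T(\Delta)\le C\Phi(\Delta;\epsilon^{-2},\epsilon^{-2})$. Compare part 2 with Theorem 2, summed over $a\ge2$.

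*Corollary 2(b).* Part 1 gives the budget constraint. Since $h(t)=t$,
$$\sum_{t\le T}p_t(x)\le C\min\{T,x^{-2}\}+2\sum_{t\le T}e^{-cx^2B(t)/K}.$$
If $B(T)\ge6K/x^2$, then $\min\{T,x^{-2}\}\le\Phi_T(x)$. Otherwise each exponential is at least $e^{-6c}$, and the second sum absorbs the first term. Substituting into part 3 gives (6). ∎

*Corollary 3.* Run the two algorithms on separate samples, with the quota of Corollary 1 and
$$b(t)=\Big\lfloor\min\Big\{\frac{\bar B(t)}{2K},\ \sqrt{t/K},\ \ln^2t\Big\}\Big\rfloor,\qquad m(t)=\frac{\bar B(t)}{12K},\qquad h(t)=\frac tK.$$
In step $t$, first perform step $t$ of Algorithm 1. If no arm is capped, name its arm. Otherwise, advance Algorithm 2 through its step $t$ and name its arm. The total number of requests is at most $Kb(t)+6Km(t)\le B(t)$.

By (9), Algorithm 1 contributes at most $Kb(T)+2\le\sqrt{KT}+2$ to (4). Algorithm 2 contributes at most the bound in part 4 of Theorem 4. We also have $\mathrm{Reg}(T)\le T$ and
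$$\min\{T,\sqrt{KT}\}\le\sum_{t\le T}\min\Big\{1,\sqrt{K/\bar B(t)}\Big\}.$$
This proves the worst-case bound.

For each $x>0$, the sequence $p_t(x)$ is summable, because $m(t)/\ln t\to\infty$. So the named arms contribute $O(1)$ regret on every instance. The requests contribute $O(\ln^2T)$, and the strategy is consistent.

It remains to prove (5). Under ties, $\mathcal C_\theta(\nu)=\infty$ and the lower bound suffices. So let $\nu$ be interior with a unique optimal arm. The quota is bounded near $\nu$, and $\hat\nu\to\nu$ almost surely. Hence the counts of Algorithm 1 are almost surely $O(\ln t)$, and the last step $\sigma$ with a capped arm is almost surely finite.

The variable $\sigma$ is independent of the samples of Algorithm 2. By Step 4 of Appendix B.3, the expected number of requests of Algorithm 2 is therefore $O\big(\mathbb E\ln(e+\min\{\sigma,T\})\big)$. This is $o(\ln T)$ by bounded convergence. The leading term comes from the requests of Algorithm 1, whose weighted cost is at most $(\mathcal C_\theta(\nu)+o(1))\ln T$ by Appendices B.1 and B.2. ∎
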